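# Adam Below the Edge of Stability: Optimal Cutoff, Global Attraction, and Incomplete Reversal

Claude

*Autonomous unpublished manuscript*

## Abstract

Fong and Yang (2026) proved that, on rank-one quadratics, the normalized sharpness of full-batch Adam cannot remain below a cutoff smaller than the stability threshold $2$. We determine how far this cutoff can be raised. Let $s=(1-\beta_2)/(1-\beta_1)$. As $\beta_1\to1$, their cutoff tends to $2-s$. We show that the optimal cutoff tends to $2-s/4$ for $s<2$ and jumps to $1$ for $2\le s<4$.

The extremal behavior can also be the typical one. For $4/5<s<2$, $\beta_1$ near one and a small stabilizer, we classify all trajectories on a one-dimensional quadratic. Almost every initial state, and every nonzero starting point with the standard initialization, is attracted to the level $2-s/4$. In particular, with $\beta_1=\beta_2$ near one, Adam eventually leaves the edge for good on positive diagonal quadratics. Its sharpness and active curvature end near $7/8$ of the threshold, and each gradient coordinate fails to reverse on about $23\%$ of the steps.

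## 1 Introduction

When Adam (Kingma and Ba, 2015) is run with full batches, its preconditioned sharpness is often found near the stability threshold of the linearized update (Cohen et al., 2022). This is the adaptive *edge of stability* (EoS). We normalize the threshold to $2$.

Fong and Yang (2026) explain EoS as feedback through the second moment. Below the threshold, the iterates contract, the second moment drains, and the sharpness rises. Without momentum, their argument carries the sharpness all the way to $2$. With momentum, even on a rank-one quadratic, it stops at a cutoff $\overline W<2$ and requires $\beta_2>\beta_1^2$. Their subcritical four-cycles show that some condition on the parameters is needed, but these cycles lie outside that range. This raises a question: *is the remaining gap a loss in the proof, or does Adam's feedback aim at a different level?*

When both moments have long and comparable memories, the feedback does aim at a different level. An oscillating gradient modulates the second moment at twice its own frequency. This modulation feeds energy into the oscillation, as in pumping a swing. Pumping and friction balance at

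$$
w_\star=2-\frac{1-\beta_2}{4(1-\beta_1)}, \tag{1}
$$

where every frozen step is strictly stable.

We make two contributions.

- **The optimal cutoff.** We prove matching bounds on the best cutoff valid for all rank-one trajectories. For $s<2$, one quarter of the known gap is real. For $2\le s<4$, the known four-cycles are asymptotically extremal.
- **Global attraction.** In a range containing $\beta_1=\beta_2$, we show that (1) describes almost every trajectory on a diagonal quadratic, including those from the standard initialization. In each coordinate, the only alternatives are convergence to the minimizer and convergence to an unstable two-cycle.

## 2 Setup and stability quantities

**Adam.** With $g_t=\nabla f(\theta_t)$ and $0<\beta_1,\beta_2<1$, we study the uncorrected recursion

$$
\begin{gathered}
m_{t+1}=\beta_1m_t+(1-\beta_1)g_t,\qquad v_{t+1}=\beta_2v_t+(1-\beta_2)g_t\odot g_t,\\
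\theta_{t+1}=\theta_t-\eta D_t^{-1}m_{t+1},\qquad D_t=\operatorname{diag}(\sqrt{v_{t+1}}+\varepsilon).
\end{gathered}
$$

The *standard initialization* is $m_0=v_0=0$. We abbreviate

$$
\beta=\beta_1,\quad \gamma=1-\beta_1,\quad \nu=1-\beta_2,\quad s=\frac\nu\gamma,\quad \mu=\frac{\gamma}{\sqrt s},\quad \bar\eta=\frac{\eta\gamma}{1+\beta}.
$$

Our small parameter is $\mu$. Note that $s\mu=\sqrt{\gamma\nu}$.

**Sharpness and active curvature.** Let $P_t=\bar\eta D_t^{-1/2}\nabla^2f(\theta_t)D_t^{-1/2}$. The normalized sharpness is $\lambda_{\max}(P_t)$. The active curvature $W_{\mathrm{act},t}$ is the Rayleigh quotient of $P_t$ at $D_t^{-1/2}g_t$, when $g_t\ne0$.

**The rank-one model.** We use the reduction of Fong and Yang. Let $f(\theta)=\frac\lambda2(u^\top\theta)^2$ on $\mathbb R^d$, with $\lambda>0$ and $\|u\|=1$. Take $m_0\in\operatorname{span}(u)$ and $v_0=\lambda^2V_0\,u\odot u$ with $V_0\ge0$. Put $x_t=u^\top\theta_t$ and $h_t=x_t+\frac{1+\beta}{\gamma\lambda}u^\top m_t$. Then

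$$
\begin{aligned}
V_{t+1}&=\beta_2V_t+\nu x_t^2,\\
x_{t+1}&=(1-w_{t+1})x_t-\beta w_{t+1}h_t,\\
h_{t+1}&=(2-w_{t+1})x_t+\beta(1-w_{t+1})h_t,
\end{aligned} \tag{2}
$$

where

$$
w_t=F(V_t),\qquad F(V)=\bar\eta\lambda\sum_i\frac{u_i^2}{\lambda|u_i|\sqrt V+\varepsilon}.
$$

Both curvatures at time $t$ equal $w_{t+1}$. We always assume $w_{\max}:=\bar\eta\lambda/\varepsilon>2$. We allow $\varepsilon=0$, with $w_{\max}=\infty$, whenever the recursion is defined. The *edge two-cycle* is the solution $x_t=(-1)^tx_\star$, $h_t=0$, $V_t=x_\star^2$, where $F(x_\star^2)=2$.

**The optimal cutoff.** Define

$$
W^\star(\beta_1,\beta_2)=\inf\ \limsup_{t\to\infty}w_t,
$$

where the infimum is over all these models and initial states. This is the largest cutoff, depending only on $(\beta_1,\beta_2)$, for which the subcritical part of Fong and Yang's Theorem 3.3 can hold. For $\beta_2>\beta_1^2$, their cutoff, minimized over $w_{\max}$, is

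$$
\overline W=\frac{2(\sqrt{\beta_2}-\beta_1)}{\sqrt{\beta_2}(1-\beta_1)}.
$$

It tends to $2-s$ as $\gamma\to0$ with $s$ fixed.

## 3 Adam is regulated toward a level below the edge

Section 3.1 determines $W^\star$. Section 3.2 shows that there is only one subcritical level. Section 3.3 shows that this level attracts almost everything on diagonal quadratics.

### 3.1 Rank one: the optimal cutoff

**Theorem 3.1 (Optimal cutoff).**

1. For every $\delta>0$ there is $C_\delta$ such that, whenever $s\le2-\delta$,
$$
\left|W^\star(\beta_1,\beta_2)-\left(2-\frac s4\right)\right|\le C_\delta\sqrt{(1-\beta_1)(1-\beta_2)}.
$$
2. For fixed $s\in[2,4)$, $W^\star(1-\gamma,1-s\gamma)\to1$ as $\gamma\to0$.

The first bound is uniform as $s\to0$, and it identifies the gap $2-W^\star$ up to relative error $O(\mu)$. The limiting cutoff drops from $3/2$ to $1$ at $s=2$, which is asymptotically the curve $\beta_2=\beta_1^2$. The proof is in Appendix C.

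**Where the factor four comes from.** Here is an outline for $\varepsilon=0$. Below the edge, each step of (2) rescales one coordinate and then rotates by $\arccos(1-w)$. Let $E$ and $\varphi$ be the squared radius and the phase, and let $r=E/(2V)$. To first order,

$$
\Delta\log E\approx-2\gamma\sin^2\varphi+\frac{\nu}{2-w}\left(\sin^2\varphi-2r\sin^2\varphi\cos^2\varphi\right).
$$

A stationary second moment requires $r=1$. Averaging over the phase then gives $-\gamma+\nu/(4(2-w))$, which vanishes at $w_\star$.

At $w=1$ the rotation is a quarter turn. The phase can then lock so that $\sin\varphi\cos\varphi$ stays small, and pumping balances friction as soon as $s\ge2$. This resonance causes the jump.

### 3.2 There is only one subcritical level

We say that a trajectory *settles* if

$$
\limsup_{t\to\infty}|w_t-w_\star|\le C_0\sqrt{\gamma\nu},
$$

where $C_0$ is an absolute constant fixed in Lemma D.1.

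**Theorem 3.2 (Subcritical rigidity).** For each $\delta\in(0,1/8]$ there is $\mu_0>0$ with the following property. Let $s\le2-\delta$, $\mu\le\mu_0$ and $w_{\max}\ge d^2/\gamma$. Then every rank-one trajectory with $\limsup_tw_t\le2-\delta s$ settles. The initial states $(x_0,h_0,V_0)$ of settling trajectories contain a nonempty open set.

Thus a trajectory either keeps returning close to the edge or above it, or ends at $w_\star$. The proof is in Appendix D.

### 3.3 Diagonal quadratics: almost every trajectory leaves the edge

**Theorem 3.3 (Global attraction).** Fix $s\in(4/5,2)$. There are $\gamma_0,c>0$ such that the following holds for $\gamma\le\gamma_0$ and $\nu=s\gamma$. Let $f(\theta)=\lambda\theta^2/2$ on $\mathbb R$, with $\varepsilon>0$ and $w_{\max}\ge1/\gamma$.

1. **Standard initialization.** The trajectory settles for every $\theta_0\ne0$. If $|\theta_0|\ge\eta$, then also $w_t\le2-c$ for all $t\ge1$.
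2. **Arbitrary initialization.** Every trajectory settles, converges to the minimizer, or converges to the edge two-cycle. The initial states of the last two kinds form a Lebesgue null set in $\mathbb R^2\times[0,\infty)$.

Both exceptions occur. They are the misaligned trajectories and the two-cycle of Fong and Yang (Propositions F.8 and 3.1).

The restriction $s>4/5$ has a simple origin. When the oscillation is small compared with $\sqrt V$, the ratio $r$ has average logarithmic growth rate at least $(5s/4-1)\gamma$. If this is positive, the oscillation cannot become negligible while the sharpness climbs, and it stops the climb in time. The proof is in Appendix E.

**Corollary 3.4 (Equal momentum parameters).** Let $\beta_1=\beta_2=1-\gamma$ with $\gamma$ below an absolute constant. Let $f(\theta)=\frac12\sum_i\lambda_i\theta_i^2$ in any dimension, with $0<\varepsilon\le\gamma\bar\eta\min_i\lambda_i$. Use the standard initialization at any point with no zero coordinate. Then, for all large $t$,

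$$
\lambda_{\max}(P_t)=\tfrac74+O(\gamma),\qquad W_{\mathrm{act},t}=\tfrac74+O(\gamma),
$$

with absolute constants. The same holds from almost every initial state.

*Proof.* The coordinates evolve independently, and $P_t$ is diagonal with entries $w_{i,t+1}$. Apply Theorem 3.3 with $s=1$ to each coordinate. ∎

## 4 Gradient reversal below the edge

On the edge two-cycle, the gradient changes sign at every step. At $w_\star$ the rotation falls short of a half turn, so some reversals are missed. Call step $t$ *missed* if $x_t\ne0$ and $x_tx_{t+1}\ge0$.

**Proposition 4.1 (Frequency of missed reversals).** Along a settling trajectory in Theorem 3.2 or 3.3, the upper and lower densities of missed steps are both

$$
\frac1\pi\arccos\left(1-\frac s4\right)+O(\gamma).
$$

For $\beta_1=\beta_2$ the main term is about $0.230$. For small $s$ it is asymptotic to $\sqrt{s/2}/\pi$, so reversal is more sensitive to $s$ than the sharpness is. The proof is in Appendix D.

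## 5 Conclusion

With momentum, the level selected by Adam's feedback need not be the frozen stability threshold. In the regime studied here it is $2-s/4$. This value is the best cutoff a general rank-one theorem can have, and for $4/5<s<2$ it is where almost every scalar trajectory ends.

The results are asymptotic, and we have not computed their constants. At the default parameters $(0.9,0.999)$ we have $\mu=1$, so Theorem 3.1 does not locate the cutoff sharply there. Global attraction for $s\le4/5$ and the cutoff for $s\ge4$ are not settled here.

## AI disclosure

This paper was written by an AI system. It reports no experiments, and no proof depends on numerical computation.

## A Related work

**Edge of stability.** Cohen et al. (2021, 2022) documented EoS for gradient descent and for adaptive methods. Bai et al. (2025) analyzed the spike cycle of momentum-free Adam on a scalar quadratic. Regis and Chewi (2026a) model nearly two-periodic motion by a flow. They later report that much of Adam's oscillation lies away from period two (Regis and Chewi, 2026b).

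**Adam as a dynamical system.** Bock and Weiß (2019) studied two-cycles. Loh et al. (2026) compute invariant circles of RMSProp and continue them numerically to Adam. Ma et al. (2022) observed that comparable memories produce small oscillations in place of spikes. Orvieto and Gower (2025) recommend $\beta_1=\beta_2$ in practice.

Tang et al. (2026) observe trajectories that oscillate below the threshold. On a scalar quadratic, they find numerically that repeated crossings occur mainly when $1-\beta_2\lesssim15.6(1-\beta_1)^{3.07}$. Our regime $\mu\ll1$ lies on the other side of this empirical boundary. There we identify the limiting level and prove that it is optimal and, for $4/5<s<2$, almost globally attracting.

**The subcritical cutoff.** The closest work is Fong and Yang (2026). We use their reduction, their four-cycles and their moment bound. Our energy $E$ differs from their Lyapunov function only by a factor $\beta_1$ in one weight, and Lemma B.2 is a variant of their argument. That one-step argument reaches $2-s/2$. Reaching $2-s/4$ requires using the phase at which the second moment is replenished.

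The averaging method is classical (Sanders et al., 2007), and Lemma B.3 is the summation by parts behind the Kusmin–Landau inequality. The use of a center-stable manifold to obtain a null set follows Lee et al. (2019).

## B Additional preliminaries

We write $\Delta y_t=y_{t+1}-y_t$. The constants $c,C>0$ and those in $O(\cdot)$ may depend on named parameters such as $\delta$ and $M$. They do not depend on the model, the trajectory or $\gamma$.

**Lemma B.1 (Elasticity).** For $V>0$, the function $\chi=-2\,d\log F/d\log V$ satisfies

$$
0<\chi\le1,\qquad \left|\frac{d\log\chi}{d\log V}\right|\le1,\qquad 1-\chi\le d^2\frac{F(V)}{w_{\max}}.
$$

*Proof.* If $\varepsilon=0$, then $\chi=1$. Otherwise put $y_i=\varepsilon/(\lambda|u_i|\sqrt V+\varepsilon)$. Then $F=w_{\max}\sum u_i^2y_i$ and $dy_i/d\log V=-y_i(1-y_i)/2$. Hence

$$
\chi=\frac{\sum u_i^2y_i(1-y_i)}{\sum u_i^2y_i}.
$$

Each nonzero summand has logarithmic derivative in $[-\frac12,\frac12]$, which gives the first two claims.

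The product $|u_i|y_i$ increases with $|u_i|$. If $|u_k|$ is largest, then $u_k^2\ge1/d$, and so

$$
\sum u_i^2y_i^2\le d\,u_k^2y_k^2\le d^2\Big(\sum u_i^2y_i\Big)^2.
$$

This is the third claim. ∎

Since $V_{t+1}\ge\beta_2V_t$ and $\chi\le1$, we have the speed limit

$$
w_{t+1}\le w_t/\sqrt{\beta_2}. \tag{3}
$$

**Rotating coordinates.** Put $a_t=2-w_t$ and $p_t=a_t/w_t$. When $w_t<2$, define

$$
\ell_t=\log p_t,\quad \omega_t=\arccos(1-w_t),\quad \zeta_t=x_t+\frac{ih_t}{\sqrt{p_t}}=\sqrt{E_t}\,e^{i\varphi_t},\quad r_t=\frac{E_t}{2V_t}.
$$

Then $d\ell/d\log V=\chi/a$, $\sin\omega=\sqrt{wa}$ and $\cot\omega=\sinh(\ell/2)$. Whenever $w_{t+1}<2$, the last two lines of (2) read

$$
\zeta_{t+1}=e^{i\omega_{t+1}}\left(x_t+\frac{i\beta h_t}{\sqrt{p_{t+1}}}\right). \tag{4}
$$

If also $w_t<2$, this multiplies $\operatorname{Im}\zeta_t$ by $\kappa_t=\beta e^{-\Delta\ell_t/2}$ and then rotates. Thus

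$$
E_{t+1}=E_t(\cos^2\varphi_t+\kappa_t^2\sin^2\varphi_t),\qquad \kappa_t^2\le\beta^2\left(1+\frac{\nu}{\beta_2a_{t+1}}\right). \tag{5}
$$

The inequality holds because (3) gives $p_t-p_{t+1}\le\nu/(\beta_2w_{t+1})$.

If $x_t\to0$, then $w_t\to w_{\max}>2$. So on an eventually subcritical trajectory, $E_t$ neither vanishes nor tends to zero.

**Lemma B.2 (One-step cutoff).** Let $a_c=s\beta^2/(\beta_2(1+\beta))$. If $a_t>0$ and $a_{t+1}>a_c$, then $\kappa_t<1$. Every trajectory has $\limsup_tw_t\ge2-a_c$.

*Proof.* The first claim is (5). If the second fails, then eventually $a_t>a_c$ and $\kappa_t\le\kappa<1$. So $E_t$ is nonincreasing, and $V_t$ and $p_t$ are bounded. By (5), $\sum(\operatorname{Im}\zeta_t)^2<\infty$, hence $h_t\to0$. The last line of (2) now gives $x_t\to0$, a contradiction. ∎

**Lemma B.3 (Oscillatory sums).** Let $k\in\{1,2\}$. On a subcritical interval with $\sin k\omega_{t+1}\ne0$, let $f_t$ be real numbers and put $c_t=f_t/(e^{2ik\omega_{t+1}}-1)$. Then

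$$
\Big|\sum f_te^{2ik\varphi_t}\Big|\le2\max|c_t|+\sum|\Delta c_t|+k\sum|c_t||\log\kappa_t|.
$$

*Proof.* Multiplying an imaginary part by $\kappa$ changes the argument by at most $\frac12|\log\kappa|$. So $f_te^{2ik\varphi_t}$ differs from $c_t\Delta(e^{2ik\varphi_t})$ by at most $k|c_t||\log\kappa_t|$. Sum by parts. ∎

We will use $(e^{2i\omega}-1)^{-1}=-\frac12-\frac i2\cot\omega$. In the next two lemmas, $M\ge1$ is fixed, $s\le4$, and $\mu$ is small in terms of $M$. In particular, $\gamma\le2\mu$ is small.

**Lemma B.4 (Amplitude bound).** Let $N=\lceil1/(M\gamma)\rceil$. Suppose that $a_j\ge s/M$ for $t-N\le j\le t$, that $a_t\le Ms$, and that $w_t\ge1/M$. Then $r_t\le C/s$ and $\chi(V_t)r_t\le C$.

*Proof.* Assume $E_t>0$, since otherwise there is nothing to prove. By (3), $w_j\ge c$ and $a_j\le Cs$ throughout the window. Thus $\ell_j=\log s+O(1)$.

By (5), $\Delta\ell_j\ge-C\gamma$. Hence $\sum|\Delta\ell_j|=O(1)$ and $\sum|\log\kappa_j|=O(1)$, so $E_j\asymp E_t$. Lemma B.3 gives

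$$
\sum\cos2\varphi_j=O(s^{-1/2})=O(\mu N).
$$

Therefore $\sum_{j=t-N}^{t-1}x_j^2\ge cNE_t$. Unrolling the recursion for $V$ yields

$$
0<V_{t-N}/V_t\le1+Cs-csr_t.
$$

This proves $r_t\le C/s$. It also shows that either $r_t\le C$, in which case we are done, or $\log(V_t/V_{t-N})\ge csr_t$. In the latter case, Lemma B.1 gives

$$
C\ge\ell_t-\ell_{t-N}=\int_{V_{t-N}}^{V_t}\frac\chi a\,\frac{dV}V\ge\frac cs\,\chi(V_t)\min\{1,sr_t\}\ge c\,\chi(V_t)r_t.\qquad\blacksquare
$$

Call a time *regular* if

$$
s/M\le a_t\le Ms,\qquad w_t\ge1/M,\qquad 0<r_t\le M/s,\qquad \chi(V_t)r_t\le M.
$$

Call it *nonresonant* if $|w_t-1|\ge1/M$. Put $B_t=s\chi(V_t)/a_t$.

**Lemma B.5 (Averaging).** Over $n$ consecutive regular times, up to errors $O(\mu(1+\gamma n))$,

$$
\begin{gathered}
\sum\Delta\log V_t=\gamma\sum s(r_t-1),\qquad \sum\Delta\ell_t=\gamma\sum B_t(r_t-1),\\
\sum\Delta\log E_t\le\gamma\sum(-1+B_t/2).
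\end{gathered} \tag{6}
$$

If the times are also nonresonant, then up to the same error,

$$
\sum\Delta\log E_t=\gamma\sum\left(-1+\frac{B_t}2-\frac{B_tr_t}4\right). \tag{7}
$$

Each single increment of $\log V$, $\ell$ and $\log E$ is $O(\gamma)$.

*Proof.* We have $V_{t+1}/V_t=1+\nu(2r_t\cos^2\varphi_t-1)=1+O(\gamma)$. Across the step, $\chi$ therefore changes by a factor $1+O(\gamma)$. So does $a$, because $\Delta a_t=O(\chi\nu(1+r_t))=O(\gamma s)$. With (5), this gives

$$
\begin{aligned}
\Delta\log V_t&=\gamma s(2r_t\cos^2\varphi_t-1)+O(\gamma^2),\\
\Delta\ell_t&=\gamma B_t(2r_t\cos^2\varphi_t-1)+O(\gamma^2),\\
\Delta\log E_t&=\gamma(B_t-2)\sin^2\varphi_t-2\gamma B_tr_t\sin^2\varphi_t\cos^2\varphi_t+O(\gamma^2).
\end{aligned}
$$

The coefficients $sr_t$, $B_t$ and $B_tr_t$ are bounded and have increments $O(\gamma)$. Also $\Delta\omega_t=O(\gamma\sqrt s)$ and $\sin\omega_{t+1}\ge c\sqrt s$. At nonresonant times, $|\sin2\omega_{t+1}|\ge c\sqrt s$ as well.

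In Lemma B.3 we thus have $c_t=O(s^{-1/2})$ and $\Delta c_t=O(\gamma s^{-1/2})$. After multiplication by $\gamma$, each oscillatory sum is $O(\mu(1+\gamma n))$.

For (6), use $k=1$ and discard the nonpositive term containing $\sin^2\varphi\cos^2\varphi$. For (7), also use $k=2$ and $\sin^2\varphi\cos^2\varphi=(1-\cos4\varphi)/8$. ∎

## C Proof of Theorem 3.1

*Step 1: reduction to small $\mu$.* The two-cycle gives $W^\star\le2$. We also have $W^\star\ge2-4s$. This follows from Lemma B.2 if $\nu\le1/2$, and is trivial otherwise. Since $s=\sqrt{\gamma\nu}/\mu$, item 1 holds whenever $\mu$ is bounded away from zero. From now on $\mu$ is small, and $a_c=\frac s2(1+O(\gamma))$.

*Step 2: upper bounds.* For item 1, take a settling trajectory from Theorem 3.2, whose proof does not use this appendix.

For item 2, we use Fong and Yang's Proposition F.5 and the formulas in its proof. For $\varepsilon=0$, $\beta\ge\sqrt2-1$ and $\beta_2\le\beta^2$, they construct a four-cycle whose sharpness takes the values

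$$
\frac{1+\beta^2}{1+\beta}\cdot\frac{1-z}{1-\beta z},\qquad \frac{1+\beta^2}{1+\beta}\cdot\frac{1+z}{\beta+z}
$$

for some $z\in(0,1)$. Both are at most $1/\beta$. Since $s\ge2$ implies $\beta_2\le\beta^2$, we get $W^\star\le1/\beta$.

*Step 3: an averaged Lyapunov function.* Put $a'=\frac s2(1+\vartheta)$ and $a''=\frac s2(1+2\vartheta)$. Fix $\vartheta>0$ so small that $a''\le1-\vartheta$ in item 1 and $a''\le2-\vartheta$ in item 2. For small $\mu$ we have $a'>a_c$.

Let $a_0=\frac s4(1+K\mu)$ in item 1, with $K$ chosen below, and let $a_0=1+\vartheta$ in item 2. Suppose, for contradiction, that $a_t\ge a_0$ for all large $t$.

Call a maximal interval on which $a_t\le a''$ a *visit*. By Lemma B.4, all late times in visits are regular and nonresonant, with a constant $M$ independent of $K$. Add one quarter of the formula for $\ell$ in (6) to (7). The terms containing $r_t$ cancel. Since $B_t\le s/a_t$, on any late part of a visit

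$$
\sum\Delta\left(\log E_t+\frac{\ell_t}4\right)\le C_1\mu+\gamma\sum\left(\frac{s}{4a_t}-1+C_1\mu\right). \tag{8}
$$

Take $K=4C_1$. For small $\mu$, every summand on the right is at most $-C_1\mu$, in both items. Moreover, $\ell_t-\log s$ is bounded during visits. So $E_t$ never exceeds a constant times its value at the start of the visit. An infinite visit would force $E_t\to0$, so every visit is finite.

*Step 4: repeated visits.* A late visit that never reaches $a_t\le a'$ does not increase $E$, by Lemma B.2. Neither do the steps between visits.

Consider a late visit that does reach $a_t\le a'$. By (3), $a_t$ falls by only $O(\gamma s)$ per step. The visit therefore contains at least $c/\gamma$ times with $a_t\ge a'$. At each of them the summand in (8) is at most $-1/4$. Also, $\ell$ is larger at the exit than at the entry. Hence the visit multiplies $E$ by at most a fixed constant smaller than one.

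Infinitely many such visits would give $E_t\to0$. Finitely many would contradict Lemma B.2. Thus $W^\star\ge2-a_0$. This proves item 1, and letting $\vartheta\to0$ after $\gamma\to0$ proves item 2. ∎

## D Proofs of Theorem 3.2 and Proposition 4.1

Here $s\le2-\delta$ and $w_{\max}\ge d^2/\gamma$. By Lemma B.1, $1-2\gamma\le\chi\le1$ whenever $w\le2$. Put $b_t=a_t/s$.

**Lemma D.1 (Capture).** Fix $M$, and let $\mu$ be small in terms of $M$ and $\delta$. Suppose that $b_T,r_T\in[1/M,M]$ and $w_T\ge1/M$ at some time $T$. Then $b_t\ge c$ for all $t\ge T$, and

$$
\limsup_t\left(|b_t-\tfrac14|+|r_t-1|\right)\le C_0\mu
$$

for an absolute constant $C_0$. In particular, the trajectory settles.

*Proof.* *Step 1: the averaged flow.* In the time $\tau=\gamma t$, equations (6) and (7) with $\chi=1$ correspond to

$$
b'=\left(1-\frac{sb}2\right)(r-1),\qquad (\log r)'=\frac1{4b}-1-\left(s+\frac1{4b}\right)(r-1). \tag{9}
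$$

Use the coordinates $\xi=(\log\frac b{2-sb},\log r)$, which equal $(\ell-\log s,\log r)$ for $s>0$. Then (9) is a vector field $G_s$ on $\mathbb R^2$, jointly smooth in $\xi$ and $s\in[0,2]$. Define

$$
\mathcal H=r-1-\log r+\int_{1/4}^b\frac{1-1/(4y)}{1-sy/2}\,dy.
$$

This function has compact sublevel sets in $\xi$, and

$$
\mathcal H'=-\left(s+\frac1{4b}\right)(r-1)^2.
$$

The only invariant subset of $\{r=1\}$ is the equilibrium $(b,r)=(\frac14,1)$. By LaSalle's principle, it attracts every solution.

*Step 2: local trapping.* The Jacobian at the equilibrium has trace $-(1+s)$ and determinant $4-s/2$. So the equilibrium is exponentially stable, uniformly for $s\in[0,2]$. Choose absolute constants $\rho$ and $\tau_0$ such that solutions starting within distance $\rho$ keep $w\ge5/4$ and have halved their distance at all times $\tau\ge\tau_0$.

On compact sets avoiding $w=1$, Lemma B.5 gives

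$$
\xi_{t+n}-\xi_t=\gamma\sum_{j=t}^{t+n-1}G_s(\xi_j)+O(\mu(1+\gamma n)).
$$

By Gronwall's inequality, an Adam trajectory starting in the $\rho$-ball follows the flow within $O(\mu)$ for $\lceil\tau_0/\gamma\rceil$ steps. Its distances at the ends of successive blocks satisfy $\rho_{j+1}\le\rho_j/2+C\mu$. Within a block the distance is $O(\rho_j+\mu)$. This proves the conclusion for such starts, with an absolute $C_0$.

*Step 3: passage through the resonance.* It remains to show that the trajectory reaches this ball while $b_t$ stays bounded below. Otherwise, take counterexamples with $\mu\to0$ for which $s$ and $\xi_T$ converge. Choose a compact set whose interior contains the forward orbit of (9) from the limiting start. Stop the discrete paths when they leave this set.

In the time $\tau$, their linear interpolations are uniformly Lipschitz. A subsequence therefore converges locally uniformly. Up to the limiting exit time, the limit satisfies the first equation of (9) everywhere and the second on $\{w\ne1\}$. By (6), it also satisfies

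$$
(\log r)'+s(r-1)\le-1+\frac1{2b}\qquad\text{almost everywhere.} \tag{10}
$$

Let $Z$ be the set of times at which $w=1$. A Lipschitz function has zero derivative almost everywhere on each level set. So almost everywhere on $Z$ we have $b'=0$, hence $r=1$, hence $r'=0$. At such a time, $b=1/s$, and (10) reads $0\le-1+s/2$. This is false, so $Z$ has measure zero.

The limit therefore solves (9). It never exits the compact set, and it enters the ball of radius $\rho/2$. This contradicts the choice of counterexamples. ∎

**Proof of Theorem 3.2.** Lemma D.1 applies to the open set of initial states with $(b_0,r_0)$ near $(\frac14,1)$.

Now suppose $\limsup_tw_t\le2-\delta s$, so that eventually $b_t\ge\delta/2$. By Lemma B.2, there are arbitrarily late times with $b_t\le3/4$. Start at one of them.

While $r_t\le1/4$, we have $V_{t+1}\le(1-\nu/2)V_t$, so $b_t$ decreases. This cannot continue forever. At the first time with $r_t>1/4$, we have $b_t\in[\delta/2,3/4]$ and $w_t\ge1/2$. Lemma B.4 gives $r_t\le C$, and Lemma D.1 applies. ∎

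**Proof of Proposition 4.1.** Let $\alpha=\arccos(1-s/4)\asymp\sqrt s$. On a settling trajectory, eventually $\omega_t=\pi-\alpha+O(\gamma)$. Lemmas B.4 and B.5 give $\log\kappa_t=O(\gamma)$.

A lift of $\psi_t=\varphi_t-\pi t$ therefore decreases by $\alpha+O(\gamma)\in(0,\pi)$ at each late step. Since $(-1)^tx_t=\sqrt{E_t}\cos\psi_t$, step $t$ is missed exactly when $[\psi_{t+1},\psi_t)$ contains a zero of the cosine. These zeros are spaced by $\pi$, which gives the stated density. ∎

## E Proof of Theorem 3.3

**Setting and notation.** Fix $s\in(4/5,2)$. Constants may now depend on $s$, and $\gamma$ is small. Measure $x$, $h$ and $\sqrt V$ in units of $\bar\eta$. Then (2) is unchanged and

$$
w_t=\frac1{S_t+\bar\varepsilon},\qquad S_t=\sqrt{V_t},\qquad \bar\varepsilon=\frac1{w_{\max}}\le\gamma.
$$

We use Fong and Yang's Lemma H.3. For $\beta_2>\beta^2$, put $K^2=\gamma^2/(\nu(1-\beta^2/\beta_2))$. Their lemma states that $|m_t|\le\beta^t|m_0|+K\sqrt{v_t}$, and that $w_t\ge(K(1+\beta)/\gamma^2+1/2)^{-1}$ for all large $t$. Here $K=O(1)$. So

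$$
w_t\ge c\gamma^2\ \text{ eventually},\qquad\text{and}\qquad |h_t-x_t|\le CS_t/\gamma\ \text{ if }m_0=0. \tag{11}
$$

### E.1 Trajectories that fall below the edge

**Lemma E.1 (One fall suffices).** Fix $\delta\in(0,1]$ and $M$, and let $\gamma$ be small in terms of them. Suppose that $w_{t_0}\le2-\delta$ and $V_{t_0}>V_{t_0-1}$. Suppose also that

$$
\cos2\varphi_t\ge0\quad\text{at every }t\ge t_0\text{ with }w_t<\gamma^2/M. \tag{12}
$$

Then the trajectory settles, and $w_t\le2-c$ for all $t\ge t_0$.

*Proof.* Let $T>t_0$ be the first time with $w_T\ge2-\delta/2$. If there is none, apply Theorem 3.2. Otherwise, (3) gives $T-t_0\ge c/\gamma$ and $a_T\ge\delta/4$. Lemma B.4 then gives $r_T\le C$. By Lemma D.1, it suffices to prove $r_T\ge c$.

Fix $\bar r\in(0,\frac12)$ such that $s_0=s(1-2\bar r)>4/5$. Since $V$ has just increased, (4) gives $E_{t_0}\ge x_{t_0-1}^2\ge V_{t_0}$. So $r_{t_0}\ge\frac12$. Let $t_1\le T$ be the last time with $r_{t_1}\ge\bar r$. We may assume $t_1<T$.

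*Step 1: the first step loses only a constant factor.* If $\nu x_{t_1}^2\ge V_{t_1}$, then (4) gives $r_{t_1+1}\ge1/(4\nu)$. Otherwise $V_{t_1+1}\le2V_{t_1}$, so $p_{t_1+1}\le Cp_{t_1}$ and $\kappa_{t_1}\ge c$. In both cases $r_{t_1+1}\ge c$.

*Step 2: growth on average.* For $t_1<t<T$ we have $r_t<\bar r$. Therefore

$$
\Delta\log V_t\le-s_0\gamma,\qquad -C\gamma\le\Delta\ell_t\le-\tfrac12s_0\gamma+O(\gamma^2),\qquad w_{t+1}\ge(1+c\gamma)w_t.
$$

By (5), $\Delta\log E_t=-(2\gamma+\Delta\ell_t)\sin^2\varphi_t+O(\gamma^2)$. Hence

$$
\Delta\log r_t\ge\gamma\left[\frac{5s_0}4-1+\left(1-\frac{s_0}4\right)\cos2\varphi_t\right]-C\gamma^2\ge\gamma\left(1-\frac{s_0}4\right)\cos2\varphi_t. \tag{13}
$$

*Step 3: the oscillatory term.* Since $w_t$ increases, the times with $w_t<\gamma^2/M$ come first. By (12), they contribute nonnegatively to (13).

On the remaining interval, starting at $t_2$ say, apply Lemma B.3 with $f_t=1$ and $k=1$. Here $\cot\omega_t$ is monotone, $\log\kappa_t=O(\gamma)$, and

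$$
|c_t|\le Cw_t^{-1/2}\le C\gamma^{-1}(1+c\gamma)^{-(t-t_2)/2}.
$$

Thus $\sum\cos2\varphi_t=O(1/\gamma)$. Summing (13) gives $r_T\ge c\,r_{t_1+1}$, as required. ∎

### E.2 Trajectories that do not fall

**Lemma E.2 (No narrow peaks).** Let $L\ge1$ be an integer, $\delta=1/(18L^2)$, and $t-L\le j_-<t<j_+\le t+L$. Suppose that $y_t>0$ and that, for $j_-<j<j_+$,

$$
y_{j+1}+\beta y_{j-1}=(1+\beta-q_j)y_j+f_j,\qquad q_j\le2\delta,\qquad |f_j|\le\delta y_t.
$$

Then $y_{j_-}$ and $y_{j_+}$ are not both smaller than $y_t/2$.

*Proof.* Suppose they are, and move $j_\pm$ to the nearest such indices on each side of $t$. Let $y_i\ge y_t$ be the maximum between them. Then $\Delta y_{i-1}\ge0$, and $\Delta y_j\ge\beta\Delta y_{j-1}-3\delta y_i$ for $i\le j<j_+$. Hence $\Delta y_j\ge-3\delta(j-i+1)y_i$. Summing gives $y_{j_+}\ge(1-9\delta L^2)y_i\ge y_t/2$, a contradiction. ∎

So if the recurrence holds on the whole window, then $y_j\ge y_t/2$ throughout $[t-L,t]$ or throughout $[t,t+L]$.

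**Lemma E.3 (Staying near or above the edge).** There is $\delta>0$ such that the following hold for small $\gamma$.

- (a) If $w_t\ge2-\delta$ for all large $t$, the trajectory converges to the minimizer or to the edge two-cycle.
- (b) With the standard initialization and $x_0\ne0$, there is $t\ge1$ with $w_t<2-\delta$.

*Proof.* Take $L$ large, depending only on $s$, and put $\delta=1/(18L^2)$. Then take $\gamma$ small in terms of $L$. In this proof, $C$ does not depend on $L$.

Remove the alternating sign by setting $X_t=(-1)^tx_t$, $Y_t=(-1)^th_t$ and $A_t=X_t+\beta Y_t$, with $A_{-1}=X_0-Y_0$. Equation (2) gives

$$
\begin{gathered}
A_{t+1}+\beta A_{t-1}=(1+\beta)(w_{t+1}-1)A_t,\\
X_t=\frac{A_t+\beta A_{t-1}}{1+\beta},\qquad Y_t=\frac{A_t-A_{t-1}}{1+\beta}.
\end{gathered} \tag{14}
$$

Assume that $w_t\ge2-\delta$ eventually. Then also $V_t\le1$ eventually.

*Step 1: no single step is large.* Apply Lemma E.2 to $\pm A$, with $q_j=(1+\beta)(2-w_{j+1})$ and $f_j=0$. It gives $L$ consecutive times with $|x_j|\ge|A_t|/2$. These bring $V$ to at least $\nu\beta_2^LLA_t^2/4$. Hence, for all large $t$,

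$$
\nu A_t^2\le8/L. \tag{15}
$$

*Step 2: far above the edge.* Suppose that $w_t\ge3$ at a late time, and that $w_j\ge5/2$ for $t\le j\le t'$. For $t\le j<t'$, (14) gives

$$
\tfrac32(1+\beta)|A_j|\le|A_{j+1}|+\beta|A_{j-1}|.
$$

Summing and using (15), we get $\sum_{j=t}^{t'-1}|A_j|\le2\sqrt{8/(\nu L)}$. Consequently

$$
V_{t'+1}-V_t\le\nu\sum_{j=t-1}^{t'}A_j^2\le32/L.
$$

The values of $V$ at $w=3$ and $w=5/2$ differ by at least $1/30$. For $L\ge1000$, induction shows that $w_j\ge5/2$ forever. Then $\sum|A_j|<\infty$, and the trajectory converges to the minimizer.

*Step 3: proof of (b).* Suppose that $w_t\ge2-\delta$ for all $t\ge1$. The standard initialization has $A_{-1}=0$. For $t<L$ we may therefore take $j_-=-1$ in Lemma E.2, so (15) holds for every $t\ge0$.

In particular, $V_1=\nu x_0^2\le8/L$, so $w_1\ge3$. Step 2 gives $w_t\ge5/2$ for all $t\ge1$ and $A_t\to0$. But (14), with $A_{-1}=0$ and $A_0\ne0$, then makes $|A_t|$ increasing. This contradiction proves (b).

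For (a), it remains to treat the case where eventually $2-\delta\le w_t\le3$. Then $\frac14\le S_t\le1$. Put $R_t=x_t^2-V_t$. We bound $\sum h_t^2$ from both sides by $\sum R_t^2$. The sums start at a fixed late time, and $\Lambda$ denotes a constant that may depend on $\gamma$ and $L$ but not on the length of the sum.

*Step 4: the energy balance.* For either sign of $p$, equation (2) gives

$$
p_{t+1}x_{t+1}^2+h_{t+1}^2=p_{t+1}x_t^2+\beta^2h_t^2.
$$

Therefore $(1-\beta^2)\sum h_t^2\ge\sum x_t^2\Delta p_t-\Lambda$. Since $\Delta p_t=2\Delta S_t=2\nu R_t/(S_t+S_{t+1})$,

$$
x_t^2\Delta p_t=R_t\Delta p_t+2S_t^2\Delta S_t\ge\nu R_t^2+\tfrac23\Delta(S_t^3)-C\nu^2R_t^2.
$$

Using $1-\beta^2\le2\gamma$, we obtain

$$
\sum h_t^2\ge\frac s4\sum R_t^2-\Lambda. \tag{16}
$$

*Step 5: the opposite inequality.* Taking differences in (14) gives

$$
Y_{j+1}+\beta Y_{j-1}=(1+\beta)(w_{j+1}-1)Y_j+A_{j-1}\Delta w_j,\qquad \Delta X_j=Y_{j+1}+\beta Y_j.
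$$

Let $R_t^*=\max_{|j-t|\le L}|R_j|$. By (15), $|A_{j-1}\Delta w_j|\le C\sqrt\nu R_t^*$ on this window. We claim that

$$
|Y_t|\le CR_t^*/L. \tag{17}
$$

If $\delta|Y_t|\le C\sqrt\nu R_t^*$, the claim holds for small $\gamma$. Otherwise Lemma E.2 applies to $\pm Y$. For $L$ consecutive steps, $X$ then moves in one direction by at least $|Y_t|/2$ per step. At least $(L-1)/2$ of these steps lie on one side of zero. So $|X|$ varies by at least $(L-1)|Y_t|/4$ on the window.

On the other hand, $\big||X_j|-S_j\big|\le4R_t^*$, and $S$ varies by at most $C\nu LR_t^*\le R_t^*$. This proves (17). Squaring and summing gives

$$
\sum h_t^2\le\frac CL\sum R_t^2+\Lambda. \tag{18}
$$

Choose $L$ with $C/L<s/4$. Then (16) and (18) show that both series converge. Thus $h_t\to0$ and $|x_t|-S_t\to0$. Since $S_t\ge\frac14$, the last line of (2) gives $w_t\to2$. Finally $\Delta X_t\to0$, so the trajectory converges to the edge two-cycle. ∎

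### E.3 Completion of the proof

Let $\delta$ be as in Lemma E.3.

**Standard initialization.** We first verify (12). Since $x_t-x_{t-1}=-w_t(h_t-x_t)$, (11) bounds every step by $C/\gamma$. The triangle inequality in the weighted sum defining $V_t$ gives

$$
S_t\le|x_t|+\frac C\gamma\Big(\nu\sum_{j\ge1}\beta_2^{j-1}j^2\Big)^{1/2}\le|x_t|+C\gamma^{-2}.
$$

If $w_t<\gamma^2/M$ with $M$ large, it follows that $|x_t|\ge S_t/2$. Then $|h_t|\le C|x_t|/\gamma$ by (11), so $h_t^2/p_t\le Cx_t^2/M\le x_t^2$. This is (12).

By Lemma E.3(b), there is a first time $t_0\ge1$ with $w_{t_0}<2-\delta$. At this time $V$ has just increased, so Lemma E.1 shows that the trajectory settles.

If $|\theta_0|\ge\eta$, then $|x_0|\ge1/\gamma$ in our units, and $w_1\le\gamma/\sqrt\nu\le1$. So $t_0=1$, and Lemma E.1 gives $w_t\le2-c$ for all $t\ge1$.

**Arbitrary initialization.** There are three cases.

- If eventually $w_t\ge2-\delta$, apply Lemma E.3(a).
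- If eventually $w_t<2-\delta$, apply Theorem 3.2.
- Otherwise there are arbitrarily late downward crossings of $2-\delta$. After a sufficiently late one, (12) is vacuous for a suitable fixed $M$, by (11). Apply Lemma E.1.

**The exceptional sets are null.** On $\{V>0\}$, an Adam step updates $(m,V)$ at fixed $x$ and then shears $x$. It is smooth and injective, with Jacobian determinant $\beta_1\beta_2$. So preimages of null sets are null. It suffices to show that the states whose orbits remain in a small neighborhood of the two-cycle, or of the origin, form a null set.

*The two-cycle.* In the variables of (14), it is a fixed point. Let $\hat A$ and $\hat V$ denote perturbations. The linearization is

$$
\begin{aligned}
\hat A_{t+1}+\beta\hat A_{t-1}&=(1+\beta)\left(\hat A_t-\chi\hat V_{t+1}/x_\star\right),\\
\hat V_{t+1}&=\beta_2\hat V_t+\frac{2\nu x_\star}{1+\beta}(\hat A_t+\beta\hat A_{t-1}),
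\end{aligned}
$$

where $\chi=1-2\bar\varepsilon$. Its characteristic polynomial is

$$
(z-1)(z-\beta)(z-\beta_2)+2\nu\chi z(z+\beta).
$$

Substitute $z=1+\nu^{1/3}y$ and divide by $\nu$. As $\gamma\to0$, the polynomial tends to $y^3+4$, which has two roots with positive real part. So there is an eigenvalue outside the unit circle.

We now use the center-stable manifold theorem (Shub, 1987, Theorem III.7). Near a fixed point of a smooth local diffeomorphism with such an eigenvalue, the points whose forward orbits stay nearby lie in a submanifold of positive codimension. They therefore form a null set.

*The origin.* The map is not smooth here, so we argue directly. Consider two trajectories with the same $(A_{-1},S_0)$ that both satisfy $w_t\ge3$ and $|A_t|\le\bar\varepsilon^2/2$ for all $t\ge0$. Let $J$ be the supremum of the absolute difference of their sequences $A_t$.

By the triangle inequality, their values of $S_t$ differ by at most $J$. Their values of $w_t$ thus differ by at most $J/\bar\varepsilon^2$. Subtracting their recurrences (14) and taking suprema gives $2J\le J+J/2$. Hence $J=0$.

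The closed set of such initial states therefore meets each line with fixed $(A_{-1},S_0)$ in at most one point. By Fubini's theorem, it is null. ∎
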